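# Shape transitions in optimal stopping of diffusions with variable drift: an exact criterion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Brownian motion whose drift jumps from $\mu_1\ge0$ to $\mu_2$ at the point $1$, and the reward $x^+$, Mordecki and Salminen showed that the continuation region is disconnected at some discount rate exactly when $\mu_2-\mu_1>1/2$. We give the corresponding necessary and sufficient condition for all uniformly elliptic diffusions on the line with bounded measurable coefficients, and for regular call-type rewards of subexponential growth. For the reward $x^+$, non-negative drift and volatility at least one, we then find the best possible bound on the number of bounded components of the continuation region, integrated over the logarithm of the discount rate, in terms of the weighted upward variation $\int_{(0,\infty)}x\,d\mu^+(x)$ of the drift. In this class the critical variation is a constant $\kappa\approx0.4717$, strictly smaller than $1/2$. Up to $\kappa$ the solution is one-sided at every rate. Above $\kappa$ arbitrarily many components can occur.

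## 1 Introduction

**1.1 Motivation.** The dynamics of a diffusion can disconnect the continuation region even when the reward is $x^+$. Mordecki and Salminen [12] proved this for Brownian motion with drift $\mu_1\ge 0$ on $(-\infty,1)$ and $\mu_2>\mu_1$ on $[1,\infty)$. (We have shifted their state variable by one.) By their Propositions 5 and 8, disconnection occurs at some discount rate if and only if $\mu_2-\mu_1>1/2$, and the rates at which it occurs form an interval $[r_0,\mu_2)$. Their analysis uses formulas specific to a single break. We ask what replaces their condition for a general drift, how small a rise of the drift can disconnect the region, and how much disconnection a given rise can cause.

**1.2 Diffusions and the optimal stopping problem.** Let $X$ be the weak solution on $\mathbb R$ of
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,$$
and let $g$ be the reward. The following assumptions are in force throughout.

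**(A1)** $\sigma>0$, and $\mu,\sigma,1/\sigma$ are bounded Borel functions.

**(A2)** $g$ is continuous, non-decreasing and zero on $(-\infty,0]$. On $(0,\infty)$ it is positive and has a locally absolutely continuous derivative. For every $\varepsilon>0$, $e^{-\varepsilon x}g(x)\to0$ as $x\to\infty$.

Put $Lf=\frac12\sigma^2f''+\mu f'$ and $S'(x)=\exp(-\int_0^x2\mu/\sigma^2)$. For $r>0$, let $\psi_r$ and $\varphi_r$ be the increasing and the decreasing fundamental solution of $Lf=rf$, both equal to $1$ at the origin. The value function, the stopping set and the continuation region are
$$V_r(x)=\sup_\tau\mathbb E_x\big[e^{-r\tau}g(X_\tau);\,\tau<\infty\big],\qquad \mathbf S(r)=\{V_r=g\},\qquad \mathbf C(r)=\mathbb R\setminus\mathbf S(r),$$
the supremum being over all stopping times. As in [12], a bounded component of $\mathbf C(r)$ is a *bubble*. We write $N(r)\le\infty$ for the number of bubbles and $\mathbf B=\{r>0:N(r)\ge1\}$.

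**1.3 References.** For a fixed rate, the problem can be solved by the methods of Salminen [14], Beibel and Lerche [3], Dayanik and Karatzas [7], and Christensen and Irle [5]. Arkin and Slastnikov [2] characterize one-sided solutions at a fixed rate. Crocce and Mordecki [6] give an algorithm for $\mathbf C(r)$ when $\{Lg>rg\}$ consists of finitely many intervals, and bound the number of components by the number of these intervals.

Bubbles caused by skew points are studied by Alvarez and Salminen [1] and, for finitely many skew points, by Maeda [11]. The work closest to ours, besides [12], is its sequel [13]. There the drift is zero, the volatility jumps once from $\sigma_1$ to $\sigma_2$, the reward is quadratic, and a bubble occurs when $\sigma_2^2>2\sigma_1^2$.

**1.4 Present study.** For $x>0$ define
$$u_r=\frac{\psi_r'}{\psi_r},\qquad q(x)=\frac{Lg(x)}{g(x)},\qquad \rho(x)=\inf\Big\{r>0:\ u_r(x)>\frac{g'(x)}{g(x)}\Big\},$$
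where $q$ is defined almost everywhere. Proposition 6 shows that $\mathbf B\neq\emptyset$ if and only if $\{q>\rho\}$ has positive Lebesgue measure, and it identifies $\sup\mathbf B$. Proposition 7 describes the life of each bubble for step coefficients with $\mu\ge0$ and rewards $(x^+)^p$, $p\ge1$. Its one-break case gives the criteria of both [12] and [13].

The main result, Theorem 1, concerns $g(x)=x^+$, $\mu\ge0$ and $\sigma\ge1$. If $\mu$ is right-continuous and of locally bounded variation on $(0,\infty)$, let $d\mu^+$ be the positive part of the measure $d\mu$, and put
$$\operatorname{rise}(\mu)=\int_{(0,\infty)}x\,d\mu^+(x).$$
The weight $x$ makes this quantity invariant under Brownian scaling. For the broken drift it equals $\mu_2-\mu_1$. We prove that, in this class,
$$\sup_{\operatorname{rise}(\mu)\le v}\ \int_0^\infty N(r)\,\frac{dr}r=\max_{r\ge1/2}\frac{(v-k(r))^+}{r},$$
where $k(r)$ is the root of the scalar equation (6). Bubbles are possible precisely when $v>\kappa:=\min k$. We prove $(1-e^{-2})/2\le\kappa<1/2$. The value $\kappa\approx0.4717$ is a numerical evaluation and is not used in the proofs.

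Section 2 collects general facts on stopping sets. Section 3 proves a sharp estimate for $\psi_r$ when the drift is non-negative. Section 4 contains the results on bubbles.

## 2 Preliminary results

Under (A1) both boundaries are natural. Hence $\psi_r$ and $\psi_r'/S'$ vanish at $-\infty$, and $\psi_r/\varphi_r$ maps $\mathbb R$ onto $(0,\infty)$; see [4, II.10]. The function $u_r$ is positive and solves, almost everywhere,
$$\tfrac12\sigma^2(u_r'+u_r^2)+\mu u_r=r.\tag{1}$$

**Proposition 1.**

(i) *If $r<r'$, then $u_r<u_{r'}\le(r'/r)u_r$.*

(ii) *$u_r\ge\varepsilon(r)$ for constants $\varepsilon(r)>0$ that tend to $\infty$ with $r$.*

(iii) *If $\mu\ge0$ and $\sigma\ge\sigma_0>0$, then $u_r\le\sqrt{2r}/\sigma_0$.*

*Proof.* Integrating from $-\infty$ gives
$$\frac{\psi_{r'}'\psi_r-\psi_r'\psi_{r'}}{S'}(x)=(r'-r)\int_{-\infty}^x\frac{2\psi_r\psi_{r'}}{\sigma^2S'},\qquad \frac{\psi_r'}{S'}(x)=r\int_{-\infty}^x\frac{2\psi_r}{\sigma^2S'}.$$
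Since $\psi_{r'}$ is increasing, (i) follows.

Let $K$ bound $|\mu|$ and $\sigma^2$, and let $\varepsilon(r)>0$ solve $K\varepsilon^2/2+K\varepsilon=r$. If $u_r(x)<\varepsilon(r)$, then by (1) $u_r'$ exceeds a positive constant wherever $u_r\le u_r(x)$. So $u_r$ would become negative to the left of $x$. This proves (ii).

In case (iii), $u_r'\le2r/\sigma_0^2-u_r^2$. A value above $\sqrt{2r}/\sigma_0$ would force $u_r$ to explode at a finite distance to the left. ∎

Thus $u_r(x)$ and $\psi_r(x)$ are jointly continuous in $(r,x)$. Moreover, $r>\rho(x)$ is equivalent to $u_r(x)>g'(x)/g(x)$, which is an open condition on $(r,x)$. If $u_r(x)=g'(x)/g(x)$, then $\rho(x)=r$.

By (ii) and (A2), $g/\psi_r\to0$ at $+\infty$. The set $M(r)$ of maximum points of $g/\psi_r$ is therefore a non-empty compact subset of $(0,\infty)$.

For $x>0$ let $T_{r,x}$ be the solution of $LT=rT$ with $T(x)=g(x)$ and $T'(x)=g'(x)$. The next statement is a known form of the general theory; compare [5].

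**Proposition 2.** *The set $\mathbf S(r)$ is closed and equals $\{x>0:T_{r,x}\ge g\text{ on }\mathbb R\}$. If $(a,b)$ is a bubble, then $T_{r,a}=T_{r,b}$, and this function exceeds $g$ on $(a,b)$.*

*Proof.* Let $F=\psi_r/\varphi_r$. By [7, Section 5.2], for natural boundaries and finite $V_r$, the function $(V_r/\varphi_r)\circ F^{-1}$ is the least non-negative concave majorant of $(g/\varphi_r)\circ F^{-1}$ on $(0,\infty)$. Here $V_r$ is finite because $g/\psi_r$ is bounded. So $V_r$ is continuous, and it is clearly positive.

The transformation sends solutions of $LT=rT$ to affine functions. At a point of differentiability, a function equals its least concave majorant exactly when its tangent is a majorant. Between consecutive contact points the majorant is affine, and it is the tangent at both ends. ∎

Following [14] and [12], put $G_r=(\psi_r'g-\psi_rg')/S'$ on $(0,\infty)$. Then $G_r(x)>0$ if and only if $\rho(x)<r$, and
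$$G_r'=\frac{2\psi_rg}{\sigma^2S'}\,(r-q)\quad\text{a.e.}\tag{2}$$
The Wronskian of two solutions is constant, so
$$(T_{r,x}/\psi_r)'=-G_r(x)\,S'/\psi_r^2.\tag{3}$$
Consequently, for $x,z>0$,
$$\frac{T_{r,x}(z)-g(z)}{\psi_r(z)}=\int_x^z\big(G_r(y)-G_r(x)\big)\frac{S'(y)}{\psi_r(y)^2}\,dy.\tag{4}$$

**Proposition 3.**

(i) *$\mathbf S(r)$ is unbounded above, and $\mathbf S(r)=\bigcap_{r'>r}\mathbf S(r')$.*

(ii) *$G_r\ge0$ on $\mathbf S(r)$, and $M(r)=\mathbf S(r)\cap(0,\max M(r)]$. The point $c(r):=\min\mathbf S(r)$ is non-increasing in $r$ and tends to $0$ as $r\to\infty$.*

(iii) *If $G_r(x)\ge0$ and $(G_r(z)-G_r(x))(z-x)\ge0$ for all $z>0$, then $x\in\mathbf S(r)$.*

(iv) *Each bubble at rate $r$ contains an open interval $J$ on which $\rho<r$. For some $\xi\in J$, the sets $\{x\in J:x<\xi,\ q(x)<r\}$ and $\{x\in J:x>\xi,\ q(x)>r\}$ have positive measure.*

*Proof.* (i) For $\beta\ge0$, the maximum points of $g/(\psi_r+\beta\varphi_r)$ belong to $\mathbf S(r)$, by Proposition 2. If $\mathbf S(r)\subset(0,K]$, then $\beta g/(\psi_r+\beta\varphi_r)\le g(K)/\varphi_r(K)$ everywhere. Letting $\beta\to\infty$ contradicts the strict increase of $g/\varphi_r$ on $(0,\infty)$.

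The stopping sets grow with $r$, because $V_r$ decreases. The formula for the intersection follows from Proposition 2 and the continuity of $T_{r,x}(z)$ in $r$.

(ii) The case $\beta=0$ gives $M(r)\subset\mathbf S(r)$. If $x\in\mathbf S(r)$, then $T_{r,x}\ge0$, so its coefficients in the basis $\psi_r,\varphi_r$ are non-negative. Hence $T_{r,x}/\psi_r$ is non-increasing. This gives $G_r(x)\ge0$ by (3), and $(g/\psi_r)(x)\ge(g/\psi_r)(z)$ for all $z\ge x$. The formula for $M(r)$ follows.

For fixed $x>0$ and all $z\ge x$ we have $g(z)/\psi_r(z)\le g(z)e^{-\varepsilon(r)z/2}/\psi_r(x/2)$. For large $r$ this is less than $(g/\psi_r)(x/2)$, uniformly in $z$. Thus $c(r)<x$.

(iii) By (4), $T_{r,x}\ge g$ on $[0,\infty)$. By (3), $T_{r,x}\ge0$ on $(-\infty,0]$.

(iv) Let $(a,b)$ be the bubble. Proposition 2, (3) and (ii) give $G_r(a)=G_r(b)\ge0$. By (4), $G_r>G_r(a)$ somewhere in $(a,b)$. Let $J$ be a component of $\{G_r>G_r(a)\}\cap(a,b)$, let $\xi$ maximize $G_r$ on $J$, and apply (2). ∎

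In particular, $N(r)=0$ if and only if $\mathbf S(r)=[c(r),\infty)$.

## 3 Diffusions with non-negative drift

In this section $g(x)=x^+$, $\mu\ge0$ and $\sigma\ge1$. Put $s=\sqrt{2r}$ and $w=1/u_r$. By (1) and Proposition 1(iii),
$$w'=1-\frac{2w(rw-\mu)}{\sigma^2}\ \ge\ 1-2w(rw-\mu)^+,\qquad w\ge 1/s.\tag{5}$$
Also, $r>\rho(x)$ if and only if $w(x)<x$.

For $r>1/2$ consider the equation
$$\int_{1/s}^1\frac{d\omega}{1-2\omega\,(k-r(1-\omega))^+}=1.\tag{6}$$
The left side is continuous and strictly increasing in $k\in[0,1/2)$, from $1-1/s$ to $\infty$. So (6) has a unique root $k(r)\in(0,1/2)$, and this root is continuous in $r$. For fixed $k<1/2$ the integral tends to $0$ as $r\downarrow1/2$. Hence $k(1/2):=1/2$ extends $k$ continuously.

With $k=k(r)$, the solution of
$$\omega'=1-2\omega\,(k-r(1-\omega))^+,\qquad\omega(0)=1/s,\tag{7}$$
satisfies $0\le\omega'\le1$ and $\omega(1)=1$.

Write $m=r-k(r)\ge0$ and $\theta=\sqrt{m^2+s^2}$. We have $m=0$ at $r=1/2$, and $m\ge r-1/2$ always. So there is a smallest $\bar r>1/2$ at which $m=s/2$. Numerically, $\bar r\approx1.27$.

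**Proposition 4.**

(i) *Let $1/2\le r\le\bar r$. If $\sigma\equiv1$, $\mu=0$ on $(-\infty,0)$ and $\mu=m$ on $[0,1)$, then $\rho(1)=r$. Moreover,*
$$1-2k(r)=2ms\,e^{-2\theta}\Big(\frac{1+m+\theta}{s+m+\theta}\Big)^2\le2ms\,e^{-2\theta}.\tag{8}$$

(ii) *$k(r)\ge k(\bar r)$ for $r\ge\bar r$.*

(iii) *$k$ attains its minimum $\kappa$ in $(1/2,\bar r]$, and $(1-e^{-2})/2\le\kappa<1/2$.*

*Proof.* (i) We have $k-r(1-\omega)=r\omega-m\ge s/2-m\ge0$, so the positive part in (7) may be dropped. For the stated coefficients $\psi_r(x)=e^{sx}$ on $(-\infty,0]$. By (5), $w=\omega$ on $[0,1]$, and so $\rho(1)=r$.

The function $h=m+1/\omega$ solves $h'=\theta^2-h^2$. Therefore
$$\frac{1+m-\theta}{1+m+\theta}=e^{-2\theta}\,\frac{s+m-\theta}{s+m+\theta}.$$
Since $(1+m)^2-\theta^2=1-2k$, $(s+m)^2-\theta^2=2ms$ and $s\ge1$, we obtain (8).

(ii) Fix $k=k(\bar r)$. At $\bar r$ we have $\theta=\sqrt5\,s/2$, so (8) gives
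$$1-2k\le s^2e^{-\sqrt5\,s}\le e^{-\sqrt5}<0.11.$$
Thus $2m^2-m=k>0.445$, whence $m>0.78$ and
$$\bar r-k/2=m+k/2>1.\tag{9}$$

For $r\ge\bar r$ we have $r-k\ge\sqrt{r/2}$. Substituting $\eta=r(1-\omega)$, the left side of (6) becomes $1-1/s+I(r)/r$, where
$$I(r)=\int_0^k\frac A{1-A}\,d\eta,\qquad A=2(1-\eta/r)(k-\eta).$$
It suffices to show that $I(r)\le\sqrt{r/2}$. Equality holds at $\bar r$.

We have $r\,\partial_rA=A\eta/(r-\eta)$ and $1-A\ge2\eta$. Hence
$$rI'(r)\le\frac12\int_0^k\frac A{1-A}\,\frac{d\eta}{r-\eta}\le\frac{I(r)}{k^2}\int_0^k\frac{k-\eta}{r-\eta}\,d\eta\le\frac{I(r)}{2(r-k/2)}.$$
The second step is Chebyshev's inequality for the measure $(k-\eta)\,d\eta$, applied to the decreasing function $2(1-\eta/r)/(1-A)$ and the increasing function $1/(r-\eta)$. The third is Jensen's inequality for the concave function $(k-\eta)/(r-\eta)$. By (9), $I(r)/\sqrt r$ is non-increasing, which proves (ii).

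(iii) The minimum is attained in $[1/2,\bar r]$ by (ii), and $k(r)<1/2$ for $r>1/2$. By (8), $1-2k\le\theta^2e^{-2\theta}\le e^{-2}$ on this interval. ∎

The next estimate is the key to the main theorem. It says that if $\rho(x_0)<r$, then the drift on $(0,x_0)$ must fall short of the level $rx_0$ by a definite amount, whatever the volatility $\sigma\ge1$.

**Proposition 5.** *Let $x_0>0$ and $r>\rho(x_0)$. Then $rx_0^2>1/2$. If $D:(0,x_0)\to[0,\infty)$ is non-increasing and $\mu\ge rx_0-D$ a.e. on $(0,x_0)$, then*
$$\int_0^{x_0}D(y)\,dy>k(rx_0^2).$$

*Proof.* Replace $w(y),\mu(y),\sigma(y),D(y),r$ by $w(x_0y)/x_0$, $x_0\mu(x_0y)$, $\sigma(x_0y)$, $x_0D(x_0y)$, $rx_0^2$. This preserves (5) and the integral of $D$, so we may take $x_0=1$. Then $1/s\le w(1)<1$, and so $r>1/2$.

Let $k=k(r)$, let $\omega$ solve (7), and put $z(y)=\omega(y)-y$. Since $z$ is non-increasing and $z(1)=0$, we have $z\ge0$ on $[0,1]$.

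*Step 1.* We show that
$$2\omega(y)\Big(\frac ky-r(1-y)\Big)^+\le\frac{z(y)}{y(1-y)},\qquad0<y<1.\tag{10}$$
Put $\tau=1-y$ and $U(\tau)=1/\omega(1-\tau)$. Then (10) is equivalent to $yU\le y+(1-2k)\tau+2ry\tau^2$. It is therefore enough to prove
$$U(\tau)\le1+(1-2k)\tau+2r\tau^2.\tag{11}$$

Let $y_1\in[0,1)$ be the first point at which $r\omega\ge m$. On $[0,y_1]$ we have $\omega=1/s+y$, and
$$\omega\,(1+s^2\tau^2)\ge y+1/s+s\tau^2\ge y+2\tau\ge1.$$
This proves (11) for $\tau\ge1-y_1$.

For $0\le\tau\le1-y_1$ we have $U'=U^2+2mU-2r\ge0$, with $U(0)=1$ and $U'(0)=1-2k$. Differentiating twice gives $U''\ge0$ and $U'''\ge0$. Hence
$$\frac{U(\tau)-1-(1-2k)\tau}{\tau^2}=\int_0^1(1-t)\,U''(t\tau)\,dt$$
is non-decreasing on $(0,1-y_1]$. At the right endpoint it is at most $2r$, as just shown. So (11) holds throughout.

*Step 2.* Suppose that $\int_0^1D\le k$. We construct a lower barrier for $w$. On $(0,1)$ put
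$$\lambda(y)=\frac1{k(1-y)}\int_y^1D,\qquad b(y)=y+\lambda(y)z(y).$$
Because $D$ is non-increasing, we have $0\le\lambda\le1$, $D\ge k\lambda$ and $yD+(1-y)k\lambda\le k$. Thus $y\le b\le\omega$, and
$$D=k\lambda+\varepsilon\,\frac{k(1-\lambda)}y\quad\text{for some }\varepsilon=\varepsilon(y)\in[0,1].$$
It follows that $\lambda'=-\varepsilon(1-\lambda)/(y(1-y))$ a.e., and so
$$1-b'=\lambda(1-\omega')+\varepsilon(1-\lambda)\frac z{y(1-y)}.$$
On the other hand, $1-b=\lambda(1-\omega)+(1-\lambda)(1-y)$, so
$$D-r(1-b)\le\lambda\big(k-r(1-\omega)\big)^++\varepsilon(1-\lambda)\Big(\frac ky-r(1-y)\Big)^+.$$
Using $b\le\omega$, (7) and (10), we get $b'\le f(y,b)$ a.e., where
$$f(y,\zeta)=1-2\zeta\,\big(D(y)-r(1-\zeta)\big)^+.$$

By (5), $w'\ge f(y,w)$ a.e. The function $f$ is non-increasing in $\zeta>0$, so $(b-w)'\le0$ a.e. on $\{b>w\}$. Also $b(0+)\le1/s\le w(0)$. Hence $w\ge b\ge y$ on $(0,1)$, which contradicts $w(1)<1$. ∎

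## 4 Bubbles in the optimal stopping problem

We begin with the criterion, which needs only (A1) and (A2). Its proof develops the idea in [12] of following $c(r)$ as $r$ varies. The function $\gamma$ in the proof is an indifference index of Gittins type; compare [10].

**Proposition 6.** *Let $\Gamma=\{x>0:q(x)>\rho(x)\}$.*

(i) *If $\Gamma$ is Lebesgue null, then $\mathbf B=\emptyset$, and $\mathbf S(r)=[c(r),\infty)=\{x>0:\rho(x)\le r\}$ for every $r>0$.*

(ii) *Otherwise $\mathbf B\ne\emptyset$ and $\sup\mathbf B=\operatorname{ess\,sup}_\Gamma q$. This supremum is not attained.*

*Proof.* For $x>0$ put
$$\beta(x)=\inf\{r>0:c(r)\le x\},\qquad\gamma(x)=\inf\{r>0:x\in\mathbf S(r)\}.$$
Then $\beta\le\gamma\le\infty$, and $\beta$ is finite by Proposition 3(ii). By Proposition 3(i) and compactness, $x\in\mathbf S(r)$ if and only if $r\ge\gamma(x)$, and $c(r)\le x$ if and only if $r\ge\beta(x)$. Thus, for $r>0$,
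$$x\text{ lies in a bubble at rate }r\iff\beta(x)\le r<\gamma(x).\tag{12}$$
If $\beta(x)>0$, then $c(r)>x$ for $r<\beta(x)$. Let $r\uparrow\beta(x)$. Since $c(r)\in M(r)$, joint continuity of $\psi_r(z)$ gives
$$\max M(\beta(x))\ge x.\tag{13}$$

We claim that $\beta(x)=\gamma(x)$ implies $\rho(x)=\gamma(x)$. Since $G_r\ge0$ on $\mathbf S(r)$, we always have $\rho\le\gamma$. This settles the case $\gamma(x)=0$. If the common value is $r>0$, then $x\in M(r)$ by (13) and Proposition 3(ii). So $u_r(x)=g'(x)/g(x)$ and $\rho(x)=r$.

Next, $q\le\gamma$ a.e. Indeed, outside a null set, $G_r$ is differentiable at $x$ and (2) holds, for all rational $r$. If such an $x$ belongs to $\mathbf S(r)$, then (4) forces $G_r'(x)\ge0$, that is, $q(x)\le r$.

For a.e. $x\in\Gamma$ we now have $\rho(x)<q(x)\le\gamma(x)$, and hence $\beta(x)<\gamma(x)$. By (12), any such point shows that $\mathbf B\neq\emptyset$ and $\sup\mathbf B\ge q(x)$. Conversely, if $r\in\mathbf B$, then $\{\rho<r<q\}$ has positive measure by Proposition 3(iv). So $\Gamma$ is not null and $r<\operatorname{ess\,sup}_\Gamma q$.

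Finally, if $\mathbf B=\emptyset$, then $\beta=\gamma$ everywhere, and so $\rho=\gamma$. ∎

The set $\{N\ge n\}$ is the union of the half-open intervals $\{r>0:\max_i\gamma(z_i)\le r<\min_i\gamma(x_i)\}$ over all $0<z_0<x_1<z_1<\dots<x_n<z_n$. Hence $N$ is a Borel function.

Now let $\mu\ge0$ and $\sigma$ be right-continuous step functions with finitely many breaks, and let $g(x)=(x^+)^p$ with $p\ge1$. Then
$$q(x)=\frac{p\,\mu(x)}x+\frac{p(p-1)\sigma(x)^2}{2x^2}$$
is non-increasing between the breaks. Let $x_1,\dots,x_n$ be the positive points at which $q$ jumps upwards, and put $d_j=q(x_j)$.

**Proposition 7.** *For such coefficients and rewards the following hold.*

(i) *There are $b_j\in(0,d_j]$ such that $N(r)=\sum_{j=1}^n\mathbf 1_{[b_j,d_j)}(r)$ for all $r>0$. The bubble counted by the $j$th term contains $x_j$.*

(ii) *$\mathbf B\ne\emptyset$ if and only if $x_ju_{d_j}(x_j)>p$ for some $j$. In that case $\sup\mathbf B$ is the largest such $d_j$, and $\min\mathbf B$ is the smallest $r$ at which $g/\psi_r$ has more than one maximum point.*

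*Proof.* By Proposition 3(iv), $q$ crosses the level $r$ upwards in the interval $J$ of each bubble. So every bubble contains some $x_j$ with
$$\rho(x_j)<r<d_j.\tag{14}$$
If $r<d_j$, then $G_r$ strictly decreases just to the right of $x_j$, so $x_j\in\mathbf C(r)$ by (4).

(i) We label bubbles by the elder rule of persistent homology [8]. Number the points so that $d_1\ge\dots\ge d_n$, and set $x_0=0$. Label each bubble by the smallest $j$ for which it contains $x_j$. The label $j$ occurs at rate $r$ exactly when $r<d_j$ and $\mathbf S(r)$ meets the closed interval between $x_i$ and $x_j$ for every $0\le i<j$.

By Proposition 1(iii), $c(r)\ge p\inf\sigma/\sqrt{2r}$, so no label occurs for small $r$. By Proposition 3(i) and compactness, the rates at which $j$ occurs form an interval $[b_j,d_j)$, possibly empty.

(ii) The stated inequality means $\rho(x_j)<d_j$. It implies that $\Gamma$ contains a right neighbourhood of $x_j$, so $\sup\mathbf B\ge d_j$ by Proposition 6. Together with (14), this gives the criterion and the value of $\sup\mathbf B$.

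The set $M(r)$ contains no interval, because $q$ is nowhere locally equal to a positive constant. So if $M(r)$ has two points, then $r\in\mathbf B$ by Proposition 3(ii). Conversely, let $r=\min\mathbf B$ and let $x$ lie in a bubble at this rate. By (12), $\beta(x)=r$. By (13), $M(r)$ contains a point $\ge x$, as well as $c(r)<x$. ∎

**Remark 1.** The test in (ii) is explicit. On an interval where the coefficients are constant, put $\alpha=\mu/\sigma^2$, $\theta=\sqrt{\alpha^2+2r/\sigma^2}$ and $h=u_r+\alpha$. On the leftmost interval $h=\theta$. Across an interval of length $\ell$, the value $h$ becomes $\theta(h+\theta\tanh\theta\ell)/(\theta+h\tanh\theta\ell)$. At the breaks $u_r$ is continuous.

For a single break at $1$ we get $\rho(1)=p\mu_1+p^2\sigma_1^2/2$. A bubble therefore occurs if and only if
$$2(\mu_2-\mu_1)>p\,\sigma_1^2-(p-1)\,\sigma_2^2.$$
Then $\mathbf B=[r_0,q(1))$, and $r_0>\rho(1)$ by (14). The case $p=1$, $\sigma\equiv1$ is that of [12]. The case $p=2$, $\mu\equiv0$ is that of [13].

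We now come to the main result. For $v\ge0$, let $\mathcal D_v$ be the class of diffusions satisfying (A1) for which $\mu\ge0$, $\sigma\ge1$, the drift is right-continuous and of locally bounded variation on $(0,\infty)$, and $\operatorname{rise}(\mu)\le v$. Put
$$\Phi(v)=\max_{r\ge1/2}\frac{(v-k(r))^+}r.$$
By Proposition 4(ii), the maximum may be taken over $[1/2,\bar r]$.

**Theorem 1.** *Let $g(x)=x^+$.*

(i) *For every $v\ge0$,*
$$\sup_{\mathcal D_v}\int_0^\infty N(r)\,\frac{dr}r=\Phi(v).$$
*The supremum is unchanged if it is restricted to $\sigma\equiv1$ and step drifts.*

(ii) *If $v\le\kappa$, then $\mathbf S(r)$ is a half-line for every diffusion in $\mathcal D_v$ and every $r>0$.*

(iii) *If $v>\kappa$, then $\mathcal D_v$ contains a diffusion with $\sigma\equiv1$ and a non-decreasing step drift with two breaks for which $\mathbf B\ne\emptyset$. For every $n$, it also contains a diffusion with $\sigma\equiv1$ and a step drift for which $N(r)\ge n$ at some rate $r$.*

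*Proof.* In Steps 1 and 2 we fix a diffusion in $\mathcal D_v$ with $\mathbf B\neq\emptyset$.

*Step 1: counting bubbles by upcrossings.* Complete the graph of $\mu$ over $(0,\infty)$ by vertical segments at the jumps. Parametrize it from left to right by arc length, as $t\mapsto(x(t),y(t))$. Both coordinates are Lipschitz, $x$ is non-decreasing, and the measure
$$\pi(dt)=x(t)\,y'(t)^+\,dt$$
has total mass $\operatorname{rise}(\mu)\le v$. Put
$$Q=y/x,\qquad Z=xy,\qquad E=\{t:Q(t)>\rho(x(t))\}.$$
The set $E$ is open, and $Q(t)=q(x(t))$ whenever $x(t)$ is a continuity point of $\mu$.

By Proposition 3(iv), each bubble at rate $r$ provides parameters $t_1<t_2$ with $Q(t_1)<r<Q(t_2)$, such that $x(t)$ lies in the bubble and $\rho(x(t))<r$ for $t\in[t_1,t_2]$. The part of $[t_1,t_2]$ after the last visit of $Q$ to $r$ is contained in $E$. Hence
$$\int_EQ'(t)^+\,dt>0.\tag{15}$$
By Proposition 5, $Z=x^2Q>1/2$ on $E$. Let $z_*=\inf_EZ\ge1/2$.

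We use Banach's indicatrix formula, the one-dimensional area formula [9]. For locally Lipschitz $Q$, a measurable set $A$ and Borel $f\ge0$,
$$\int_Af(Q)\,|Q'|\,dt=\int f(r)\,\#\{t\in A:Q(t)=r\}\,dr.$$
In particular, for a.e. $r$ the derivative $Q'$ exists and is non-zero at all points where $Q=r$. For such $r$, the first visit of $Q$ to $r$ in $[t_1,t_2]$ belongs to $E\cap\{Q'>0\}$. Different bubbles give different points. Since $Q'/Q\le y'/y=xy'/Z$ a.e. on $E$, we obtain
$$\int_0^\infty N(r)\,\frac{dr}r\le\int_E\frac{Q'(t)^+}{Q(t)}\,dt\le\frac{\pi(E)}{z_*}.\tag{16}$$
By (15), $\pi(E)>0$.

*Step 2: the rise spent outside $E$.* Let $H=\{t:Z(t)<z_*\}$, which is disjoint from $E$. We show that $\pi(H)\ge k(z_*)$.

Put $\tilde y=\min(y,z_*/x)$. Since $z_*/x$ is non-increasing, $\tilde y'\le(y')^+\mathbf 1_H$ a.e. Take $t_0\in E$, and write $x_0=x(t_0)$, $r=Q(t_0)$ and $z_0=Z(t_0)=rx_0^2$. Then $\tilde y(t_0)=z_*/x_0$. For $0<\xi<x_0$ define
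$$D(\xi)=\frac{z_0-z_*}{x_0}+\int_{\{t\in H:\ t<t_0,\ x(t)>\xi\}}y'(t)^+\,dt.$$
This function is non-negative and non-increasing. If $\xi=x(t)$ is a continuity point of $\mu$, integrating $\tilde y'$ from $t$ to $t_0$ gives
$$\mu(\xi)\ge\tilde y(t)\ge rx_0-D(\xi).$$
Proposition 5 and Fubini's theorem yield
$$k(z_0)<\int_0^{x_0}D(\xi)\,d\xi\le z_0-z_*+\pi(H).$$
Choosing $t_0$ so that $z_0\to z_*$ gives $\pi(H)\ge k(z_*)$. Therefore
$$0<\pi(E)\le v-k(z_*).$$
This shows $v>\kappa$, which proves (ii). Together with (16), it proves the upper bound in (i).

*Step 3: sharpness.* Let $\sigma\equiv1$. Fix $R\in[1/2,\bar r]$ with $k:=k(R)<v$, and put $m=R-k$. Choose $n\ge1$ and $\delta>0$ with $k+n\delta<v$. For small $\ell>0$, call the intervals $[1+2j\ell,\,1+2j\ell+\ell^2)$, $j=1,\dots,n$, *spikes*, and set
$$\mu=\begin{cases}0&\text{on }(-\infty,0),\\ m&\text{on }[0,1),\\ R+\delta&\text{on the spikes},\\ R&\text{elsewhere on }[1,\infty).\end{cases}$$
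Then $\operatorname{rise}(\mu)\le k+n\delta(1+2n\ell)\le v$ for small $\ell$. By Proposition 4(i), $\rho(1)=R$.

Fix $r\in(R,R+\delta)$. Then $G_r(0+)=-1<0<G_r(1)$, and by (2)
$$G_r'=\frac{2\psi_r}{S'}\,(rx-\mu).$$
On $(0,1)$ this derivative can change sign only from negative to positive, so $G_r\le G_r(1)$ there.

On $[1,2]$ the factor $2\psi_r/S'$ lies between two positive constants independent of $\ell$. On $[1,\infty)$ outside the spikes, $rx-\mu\ge r-R>0$. For small $\ell$, the function $G_r$ is strictly decreasing on each spike, and its total decrease is $O(\ell^2)$.

The points $z_j=1+(2j+1)\ell$, $j=0,\dots,n$, are at distance at least $\ell-\ell^2$ from the spikes. Over such a distance $G_r$ gains at least a constant multiple of $\ell$. So for small $\ell$ each $z_j$ satisfies the hypothesis of Proposition 3(iii) and belongs to $\mathbf S(r)$. By (4), the interiors of the spikes belong to $\mathbf C(r)$. Hence $N(r)\ge n$ for all sufficiently small $\ell$.

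By Fatou's lemma, the supremum in (i) is at least $n\log(1+\delta/R)$. Letting $\delta\uparrow(v-k)/n$ and then $n\to\infty$ gives the lower bound $(v-k(R))/R$. This completes (i).

For (iii), choose $R\in(1/2,\bar r]$ with $k(R)=\kappa$. The construction above gives $N(r)\ge n$. Finally, take the drift equal to $0$, $m$ and $m+v$ on $(-\infty,0)$, $[0,1)$ and $[1,\infty)$ respectively. Its rise is $v$, and $\rho(1)=m+\kappa<m+v=q(1)$. By Proposition 7(ii), $\mathbf B\ne\emptyset$. ∎

**Remark 2.** For $v\ge e^2/(2(e^2-1))\approx0.578$ the sharp bound is simply
$$\Phi(v)=2v-1.$$
Indeed, on $[1/2,\bar r]$, (8) and $se^{-2\theta}\le e^{-2}$ give $1/2-k\le(r-k)e^{-2}$. Equivalently, $1/2-k\le(r-1/2)/(e^2-1)$. For the stated $v$ this implies $v-k(r)\le(2v-1)r$, with equality at $r=1/2$.

**Remark 3.** The bound $\sigma\ge1$ is a normalization. If $\sigma\ge\sigma_0$, a linear time change shows that Theorem 1 applies with $\operatorname{rise}(\mu)/\sigma_0^2$ in place of $\operatorname{rise}(\mu)$.

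The assumption $\mu\ge0$ cannot be dropped. Let $\sigma\equiv1$, and let the drift equal $-K$, $0$ and $v>0$ on $(-\infty,0)$, $[0,1)$ and $[1,\infty)$. For $r=v$, the function $w=1/u_r$ satisfies $w'=1-2vw^2$ on $(0,1)$, and $w(0)\to0$ as $K\to\infty$. So $w(1)\to\tanh(\sqrt{2v})/\sqrt{2v}<1$. For large $K$ we have $\rho(1)<q(1+)$, and Proposition 6 gives a bubble, however small the rise $v$ is.
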